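# Fence: The Price of Public Pivots in Private Quantile Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

Two-server protocols for differentially private (DP) quantiles save work by publishing DP *pivots* and comparing the secret records against them. We ask how accurate a protocol can be when such comparisons are its only access to the data.

With $Q$ public pivots over a domain $D$, the optimal rank error is the optimal central error plus $\frac1\varepsilon\log\frac{\log|D|}{\log Q}$, up to constant factors in the error and the privacy budget. This holds under both pure and approximate DP, for any set of $m$ quantiles, once $Q$ exceeds a constant times $m\log(2m)\log|D|$. We also show that hiding a few pivots cannot remove the extra cost. For a median over a large domain, with polylogarithmically many pivots in total, central accuracy requires $\Theta(\log|D|)$ of them to be secret.

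## 1 Introduction

Secure multi-party computation lets two non-colluding servers release DP quantiles without seeing the data. Its main cost is secure comparisons. The Piquant$\varepsilon$ protocol of Keller et al. [1] reduces this cost by spending part of its privacy budget on bounding quantiles. It publishes them and uses them as pivots to bucket the records. It then partially sorts the relevant buckets and runs the exponential mechanism on slices of them. For $m$ quantiles of $n$ records it uses about $n\log(2m)$ secure comparisons and has rank error $O((\log|D|+\log^2m)/\varepsilon)$.

It is tempting to use public pivots for the whole computation. With function secret sharing [5], the servers obtain shares of the rank of any public value without communicating, so only a few counts would enter the secure computation. The difficulty is that the sequence of pivots must then be private as well. *How much accuracy is lost when records are only ever compared with public pivots?*

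**Our Contributions.** We answer this question with matching upper and lower bounds.

* Our mechanism, Fence, converts any central mechanism with error $\alpha$ into one with $Q$ public pivots and error $O(\alpha+\frac1\varepsilon\log\frac{\log|D|}{\log Q})$ (Theorem 8). It needs no gap between the quantiles.
* The extra term is necessary (Theorem 10(a)). With polylogarithmically many pivots the error therefore grows as $\log\log|D|$, whereas the central error grows as $\tilde O(\log^*|D|)$ [8].
* Even with $\frac1{200}\log|D|$ secret pivots among them, the error is $\Omega(\sqrt{\log\log|D|}/\varepsilon)$ (Theorem 10(b)). For a median, $O(\log|D|)$ secret pivots recover central accuracy.

When $\delta\le1/\log|D|$, as in typical deployments, the central error absorbs the extra term and public pivots cost only a constant factor. The separation appears for larger domains. All results are asymptotic, and we have not optimized constants.

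## 2 Background

Two datasets are *neighbors* if they differ by at most one substitution. A mechanism $M$ is $(\varepsilon,\delta)$-DP if $\Pr[M(X)\in E]\le e^\varepsilon\Pr[M(X')\in E]+\delta$ for all neighbors $X,X'$ and events $E$. We use basic composition and group privacy freely. The records occupying a fixed interval of ranks in two neighbors are again neighbors. An *interior point* of a dataset is a value between its minimum and maximum, inclusive.

**Sparse Vector** [13]. Given queries $N_1,N_2,\dots$ of sensitivity 1, add $\mathrm{Lap}(4/\gamma)$ noise to each and $\mathrm{Lap}(2/\gamma)$ noise to a fixed threshold. The index of the first noisy query that reaches the noisy threshold is $\gamma$-DP.

**Subsampling** [14]. Running an $(\varepsilon,\delta)$-DP mechanism on a random $q$-fraction of the records, drawn without replacement, is $(\ln(1+q(e^\varepsilon-1)),q\delta)$-DP.

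**Continual Counting.** A random vector $\zeta\in\mathbb Z^M$ *hides shifts at cost $\gamma$* if $\Pr[\zeta=v]\le e^\gamma\Pr[\zeta=v\pm\mathbf 1_{\ge i}]$ for all $v$ and $i$. Here $\mathbf 1_{\ge i}$ is the indicator of coordinates $i,\dots,M$.

**Lemma 1** ([11, 12]; see [2, Lemma 3.1]). *For $\gamma\le1$ there is a $\zeta\in\mathbb Z^M$ that hides shifts at cost $\gamma$ and satisfies $\|\zeta\|_\infty=O(\log(2M)\log(2M/\beta)/\gamma)$ with probability $1-\beta$.*

## 3 Problem Statement

**Notations.** The domain is $D=\{0,\dots,2^L-1\}$, and $\log$ has base 2. The sorted dataset is $x_1\le\dots\le x_n$, with ties allowed. Set $x_j=0$ for $j\le0$ and $x_j=2^L-1$ for $j>n$. The quantiles are given by target ranks $r_1,\dots,r_m\in\{0,\dots,n\}$.

For an integer $\alpha\ge1$, an estimate $v$ for rank $r$ has *error at most $\alpha$* if $x_{r-\alpha}\le v\le x_{r+\alpha+1}$. A mechanism is *$(\alpha,\beta)$-accurate* if, on every dataset, all $m$ estimates have error at most $\alpha$ with probability at least $1-\beta$. Define

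$$\rho=\max_i\min\{r_i,n-r_i\},\qquad \Lambda=\ln\min\{|D|,1/\delta\},\qquad \lambda(x)=\log(2+L/x).$$

Error $\rho$ is trivial, since it is achieved by returning endpoints of $D$. Throughout, $n\ge1000$, $m\le n\le|D|$, $1/n\le\varepsilon\le1$ and $0\le\delta\le1/n^2$. In particular $\Lambda\ge\ln n$.

**Setting.** A *pivot mechanism* has secret coins and secret state. It accesses the data only by adaptively choosing pivots $t\in D$ and learning $\mathrm{rank}(t)=|\{j\in[n]:x_j\le t\}|$. Each pivot is either *public* or *secret*. A *$(Q,S)$-mechanism* uses at most $Q$ pivots, of which at most $S$ are secret. We take $Q\ge L$, since even locating the value of a constant dataset takes $\Omega(L)$ pivots.

**Threat Model.** The adversary's view lists, in order, the value of each public pivot, a placeholder for each secret pivot, and the output. It does not contain the ranks. A pivot mechanism is $(\varepsilon,\delta)$-DP if this view is.

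Both of our bounds use the following standard reduction. All proofs are in the appendices.

**Lemma 2.** *An $(\varepsilon,\delta)$-DP, $(\alpha,1/3)$-accurate mechanism with $\alpha<\rho$ yields an $(\varepsilon,\delta)$-DP mechanism that finds an interior point of $2\alpha+2$ records with probability $2/3$. Pivot budgets are preserved. Moreover, $\alpha\ge\Lambda/(16\varepsilon)$.*

## 4 Technical Overview

### 4.1 Naive Approach

A binary search with fresh noise at each step divides the privacy budget among $L$ steps. The online interior point algorithm of [6] does better and gives error $O(\log(L/\delta)/\varepsilon)$ for one quantile. It gains nothing from additional pivots, however, and $m$ independent searches must share the budget.

### 4.2 Fence: Key Ideas

**1. Treat the search as a stopping problem.** View $D$ as the leaves of a binary tree and walk toward the median. Records leave the path at various depths. Stopping too early is inaccurate, and stopping too late reveals the median. The task is to pick a private stopping depth while the depths are revealed online.

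**2. Buy lookahead with pivots.** With $2^s$ pivots the mechanism sees the next $s$ levels without revealing where it is going. This leaves about $L/s$ online decisions, which cost $\log(L/s)/\varepsilon$. The choice within one group of levels is offline, so a central mechanism can make it.

**3. Only fence in the quantiles.** The searches need not hit the target ranks. It is enough to find public values close to each target on both sides. We round the data to these values and run the central mechanism on the result.

**4. Read any pivot mechanism as an alarm.** For the lower bounds, we hide the records along a random path. The public pivots show how far the mechanism has followed it. The placeholders show where it may have looked ahead. Together they form a private online signal that must react when records leave the path, and we show that such a signal cannot react quickly.

## 5 Fence: Ideal Functionalities

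We first describe the search on one slice, then the choice of slices, and then the full mechanism. Let $\gamma=\varepsilon/8$.

### 5.1 Search

The offline step needs a central mechanism that never fails.

**Lemma 3.** *Suppose $\delta>0$ and some central $(\varepsilon,\delta)$-DP mechanism is $(\alpha,1/3)$-accurate with $\alpha<\rho$. Then there is an $(\varepsilon/24,\delta/16)$-DP mechanism $\mathsf{IP}$ that always returns an interior point of $n_1=O(\alpha+\log(1/\delta)/\varepsilon)$ records.*

A *node* of depth $d$ is the set of values with a given $d$-bit prefix. Its *split point* is the last value in its left half. Its *marks* are its two endpoints and, if $d<L$, its split point.

> **Functionality $\mathcal F_{\rm Search}$**
>
> **Input.** A slice $Z$ of $h=2u+1$ records and a lookahead $s\in[L+1]$.
>
> **Initialization.** Split the depths $0,\dots,L$ into $T=\lceil(L+1)/s\rceil$ consecutive groups of size at most $s$. Let $\delta_0=\delta/8$ and $G=\lceil\frac{12}\gamma\ln\frac{6(T+2)}{\delta_0}\rceil$. Require $u\ge6G+n_1$.
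>
> 1. Let $z^*$ be the median of $Z$. The *depth* of a record is the length of its common prefix with $z^*$. Let $A$ be the multiset of the $u$ smallest depths, and let $N_j$ count the elements of $A$ in groups $1,\dots,j$.
> 2. Sample $\nu_0\sim\mathrm{Lap}(6/\gamma)$, $\nu_1,\dots,\nu_T\sim\mathrm{Lap}(12/\gamma)$ and $\nu\sim\mathrm{Lap}(3/\gamma)$. Clamp each to $[-G,G]$.
> 3. Let $J$ be the first $j$ with $N_j+\nu_j\ge2G+1+\nu_0$.
> 4. If $N_J+\nu<u-G$, let $\tau$ be the last depth in group $J$. Otherwise obtain $\tau$ by running $\mathsf{IP}$ on the elements of $A$ with ranks $4G+1,\dots,4G+n_1$.
> 5. Output the node of depth $\tau$ that contains $z^*$.

For $s=1$ we set $n_1=1$ and let $\tau$ be the only depth in group $J$, so $\mathsf{IP}$ is not needed. For $\delta<1/|D|$ we use only $s=1$, with two changes. We set $\delta_0=\gamma/(2|D|n^4)$, and with probability $n^{-4}$ we output a uniformly random node instead of searching.

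**Theorem 4.** *$\mathcal F_{\rm Search}$ is $(\gamma,\delta/8)$-DP. With probability at least $1-n^{-4}$, some mark of its output is an interior point of $Z$. It can be run with at most $T2^s$ public pivots, whose sequence is determined by the output, or with exactly $L$ secret pivots. The smallest admissible slice size is*

$$h_0=O\big(\alpha+(\Lambda+\log T)/\varepsilon\big),$$

*where $\alpha$ is as in Lemma 3 and the term $\alpha$ is absent for $s=1$.*

### 5.2 Slicing

As in [1, 2], we perturb slice positions with continual counting noise, so that one record affects few slices. Our slices may be much shorter than the noise is large. We therefore need noise whose consecutive coordinates are close.

**Lemma 5.** *Let $g=\lceil\log 2M\rceil$. There is an $\eta\in\mathbb Z^M$ that hides shifts at cost $2\gamma$ with the following property. For some $\kappa=O(\log(2M/\beta)/\gamma)$, with probability $1-\beta$, all $i$ satisfy $|\eta_{i+1}-\eta_i|\le\kappa$ and $|\eta_i|\le g\kappa$.*

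> **Functionality $\mathcal F_{\rm Fence}$**
>
> **Input.** The dataset, the targets, a lookahead $s$, an error $\alpha$, and a failure probability $\beta_0\in[1/n,1)$.
>
> **Initialization.** Take $\eta,g,\kappa$ from Lemma 5 with $M=32m^2$ and $\beta=\beta_0/2$. Let $w=g\kappa$, and fix an odd $h\ge\max\{h_0,\kappa,\alpha+1\}$.
>
> 1. Let $c_1<\dots<c_K$ be the multiples of $2h$ within distance $w+8h$ of some target.
> 2. Let $b_0=-\infty$ and $b_i=\max_{j\le i}(c_j+\eta_j)$. Block $i$ consists of the $x_j$ with $b_{i-1}<j\le b_i$.
> 3. Let $Z_i$ be the $h$ largest records of block $i$, padded with zeros if necessary. Run $\mathcal F_{\rm Search}$ on each $Z_i$ and publish the resulting nodes.
> 4. Let $Y$ consist of their marks and the endpoints of $D$. Query every element of $Y$ as a public pivot.

Here $K\le m(w/h+9)\le m(g+9)\le M$. The rank of a pivot within $Z_i$ is determined by its rank in the dataset and the secret values $b_{i-1},b_i$, so this is a pivot mechanism. Let $\pi$ round a value up to $Y$. After Step 4, the mechanism secretly knows the entire rounded dataset $\pi(X)$.

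**Privacy Analysis.** The running maximum in Step 2 keeps the blocks disjoint for every value of the noise.

**Theorem 6.** *$\mathcal F_{\rm Fence}$ is $(\varepsilon,\delta)$-DP.*

**Utility Analysis.** Rounding loses little accuracy near the targets.

**Theorem 7.** *With probability $1-\beta_0$, every estimate of a target that has error at most $\alpha$ on $\pi(X)$ has error at most $\alpha+4h$ on $X$.*

### 5.3 Putting it all together

Fence runs $\mathcal F_{\rm Fence}$ and then applies a central mechanism to $\pi(X)$.

**Theorem 8.** *There is a constant $C$ such that the following holds. Suppose a central $(\varepsilon,\delta)$-DP mechanism is $(\alpha,\beta)$-accurate with $\beta\le1/3$. Then there are $(2\varepsilon,2\delta)$-DP pivot mechanisms with failure probability $\beta+1/n$ that achieve:*

*(a) error $O(\alpha+\min\{\rho,\lambda(\log Q)/\varepsilon\})$ with $Q$ public pivots and no secret ones, for every $Q\ge CmL\log(2m)$;*

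*(b) error $O(\alpha)$ with $O(mL\log(2m))$ pivots, if secret pivots are allowed.*

Using continual counting as the last step gives an explicit mechanism.

**Corollary 9.** *For $\beta\in[2/n,1/3]$ there is a $(2\varepsilon,\delta)$-DP mechanism with $O(m\log|D|)$ pivots, all public, whose error is, with probability $1-\beta$,*

$$O\!\left(\frac{\log\log|D|+\log\min\{|D|,1/\delta\}+\log(2m)\log(m/\beta)}{\varepsilon}\right).$$

Up to constants, this is never larger than the error bound of [1].

## 6 Fence: Protocol

Each client sends each server a function secret sharing key for $t\mapsto\mathbf 1[x\le t]$ [5]. By adding up their evaluations, the servers obtain shares of $\mathrm{rank}(t)$ for any public $t$. The mechanism of Corollary 9 then needs $O(m\log|D|)$ secure operations on counts and noise samples, while local computation remains linear in $n$. This description assumes semi-honest servers and well-formed keys. We do not claim the malicious security of [1].

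## 7 Lower Bounds

**Theorem 10.** *Suppose an $(\varepsilon,\delta)$-DP $(Q,S)$-mechanism is $(\alpha,1/3)$-accurate. Then:*

*(a) $\alpha=\Omega(\min\{\rho,\ \lambda(S+\log Q)/\varepsilon\})$;*

*(b) if $S\le L/200$, then $\alpha=\Omega(\min\{\rho,\ \sqrt{\lambda(\log Q)}/\varepsilon\})$.*

A pivot mechanism is in particular a central mechanism, so Theorems 8 and 10 answer our question.

**Corollary 11.** *Let $\alpha^*$ be the optimal central error at parameters $(\varepsilon,\delta,\beta)$ with $\beta\le1/3$, and let $Q\ge CmL\log(2m)$. With $Q$ public pivots and no secret ones, error*

$$\Theta\Big(\alpha^*+\min\Big\{\rho,\ \frac1\varepsilon\log\Big(2+\frac{\log|D|}{\log Q}\Big)\Big\}\Big)$$

*is necessary at parameters $(\varepsilon,\delta,\beta)$ and achievable at parameters $(2\varepsilon,2\delta,\beta+1/n)$.*

For example, take the median with $\varepsilon=1$, $n=\lceil\log L\rceil$, $\delta=1/n^2$ and $Q=\mathrm{poly}(L)$. The central error is $\mathrm{polylog}(n)$ [8]. With $L^{0.99}$ secret pivots the error is $\Omega(n)$, and with $L/200$ it is $\Omega(\sqrt n)$. With $O(L)$ secret pivots it is $\mathrm{polylog}(n)$ again.

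## 8 Related Work

**Private quantile estimation.** The central dependence on $|D|$ was studied in [8, 9, 10]. Mapping records to the depths at which they leave a path comes from [10], and hard instances built from random prefixes come from [9]. Perturbing ranks with continual counting noise, with a privacy proof that shifts the noise, is due to Imola et al. [2]. We add the running maximum and Lemma 5. The conditioning in Lemma 3 follows the approach of private selection [15].

**Search with public pivots.** Aggarwal et al. [3] compute exact order statistics securely by a public binary search. Böhler and Kerschbaum [4] narrow down a public range under DP, dividing the budget among the steps. The upper bound for one quantile and $Q=O(L)$ essentially follows from Bun et al. [6]. Our model is an analogue of differential obliviousness [20], and Asi et al. [21] study private selection through restricted federated interfaces. We know of no earlier lower bound specific to public pivots, and of no earlier trade-off in their number.

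**Online lower bounds.** The halving argument in Theorem 10(a) is that of Cohen et al. [7] for the threshold monitor problem. What we add is the reduction from pivot mechanisms. Their bound for online threshold queries does not apply directly, because a pivot mechanism chooses its own queries and need not publish the answers. Theorem 10(b) concerns a signal that is correct only on average, on streams with very few events. Known average-error bounds for counting [18, 19] allow many more events. Our proof combines privacy with the dyadic variance identity used in selective prediction [16, 17].

## 9 Conclusion

Restricting a quantile mechanism to $Q$ public pivots adds an error of order $\frac1\varepsilon\log\frac{\log|D|}{\log Q}$. On large domains, avoiding it with few pivots requires hiding a constant fraction of a binary search. Two gaps remain. For one quantile and $Q=\mathrm{poly}(L)$, our bounds do not match when $S$ is between $L^{1-o(1)}$ and $\Theta(L)$. We also do not know whether the factor $\log(2m)$ in the pivot count of Theorem 8 is needed.

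## A Privacy and Utility Proofs

### A.1 Proof of Lemma 2

Take a target $r$ with $\min\{r,n-r\}>\alpha$. Place the $u=2\alpha+2$ input records at ranks $r-\alpha,\dots,r+\alpha+1$, padding below with $0$ and above with $2^L-1$. An estimate with error at most $\alpha$ is then an interior point. Each rank query on the padded dataset is answered by the same query on the input.

Fix any input. Some $z\in D$ is output with probability at most $1/|D|$. On $u$ copies of $z$, it is output with probability at least $2/3$. By group privacy and $\delta/\varepsilon\le\sqrt\delta$,

$$2/3\le e^{\varepsilon u}(1/|D|+\delta/\varepsilon)\le2e^{\varepsilon u-\Lambda/2}.$$

Hence $4\alpha\varepsilon\ge\varepsilon u\ge\Lambda/2-\ln3\ge\Lambda/4$. ∎

### A.2 Proof of Lemma 3

Let $H=\lceil\ln(1+1/\delta)/\varepsilon\rceil$, and let $Z$ have $2\alpha+2+2H$ records. Let $P_Z$ be the output distribution of the mechanism from Lemma 2 on the middle $2\alpha+2$ of them. Define

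$$d_Z(y)=\min\{H,\ |\{z\in Z:z\le y\}|,\ |\{z\in Z:z\ge y\}|\},\qquad w_Z(y)=\frac{e^{\varepsilon d_Z(y)}-1}{e^{\varepsilon H}-1}.$$

Output $y$ with probability proportional to $\mu_Z(y)=P_Z(y)w_Z(y)$. Only interior points have positive weight. Interior points of the middle records have weight 1, so $\mu_Z(D)\ge2/3$.

For neighbors, $|d_Z-d_{Z'}|\le1$, and so $w_Z\le e^\varepsilon w_{Z'}+2\delta$. Together with the privacy of $P_Z$, this gives

$$\mu_Z(E)\le e^{2\varepsilon}\mu_{Z'}(E)+5\delta\quad\text{for every }E\subseteq D.$$

Exchanging $Z$ and $Z'$ and using $\delta\le\varepsilon/1000$, we get $\mu_{Z'}(D)\le e^{3\varepsilon}\mu_Z(D)$. The normalized mechanism is therefore $(5\varepsilon,8\delta)$-DP.

Finally, run it on a subsample of rate $1/4000$. Since $e^{5\varepsilon}-1\le148\varepsilon$, the result is $(\varepsilon/24,\delta/16)$-DP. An interior point of a subsample is an interior point of the whole input. ∎

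### A.3 Proof of Theorem 4

We first ignore the random node used when $\delta<1/|D|$.

**The stopping depth.** The index $J$ exists because $N_T=u>4G$. By clamping, $N_J\ge1$ and $N_{J-1}\le4G$, where $N_0=0$. In the first branch of Step 4 we have $N_J<u$. In the second we have $N_J\ge u-2G\ge4G+n_1$, so all inputs to $\mathsf{IP}$ lie in group $J$. In both cases $\tau$ lies in group $J$ and

$$\min A\le\tau\le\max A.\tag{1}$$

For $s=1$ both branches give the only depth in group $J$, so (1) holds there too.

**Utility.** If $\tau=L$, the output node is $\{z^*\}$. Otherwise, by (1), some record has depth at most $\tau$. If its depth is less than $\tau$, an endpoint of the node lies between it and $z^*$. If its depth equals $\tau$, the split point does.

**Privacy.** We first show that $\tau$ is $(\gamma,\delta_0)$-DP as a function of $A$. Without clamping (taking $J=T$ if no index qualifies), $J$ and the test in Step 4 are each $\gamma/3$-DP. Clamping changes some noise value with probability at most $\delta_0/6$, which adds at most $\delta_0/2$ to the privacy guarantee. The call to $\mathsf{IP}$ reads a fixed interval of ranks of $A$ and is $(\gamma/3,\delta_0/2)$-DP. Composition gives the claim.

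Now let $Z,Z'$ be neighbors with medians $z^*,z'$ and depth multisets $A,A'$. If $z^*=z'$, then $A,A'$ are neighbors and the output is the same function of $\tau$ in both runs.

Otherwise, say $z^*<z'$, and let their common prefix have length $j$. At least $u$ records of $Z$ are at least $z'$, and these have depth at most $j$. So $\max A\le j$, and symmetrically $\max A'\le j$. A depth capped at $j$ is the same for either median, so $A,A'$ are neighbors. By (1), $\tau\le j$ in both runs, so the output is again the same function of $\tau$. Thus the output is $(\gamma,\delta_0)$-DP.

For $\delta<1/|D|$, the random node gives every output an additional probability $p\ge1/(2|D|n^4)$. Since $\delta_0\le\gamma p\le(e^\gamma-1)p$, the mixture is $(\gamma,0)$-DP. In both regimes $\log(1/\delta_0)=O(\Lambda)$, which gives the bound on $h_0$.

**Pivots.** The ranks of the split points along the path to $z^*$ determine the direction of each step and the number of records of each depth. So $L$ secret pivots determine $z^*$ and $A$.

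In the public version, on entering a group, query the split points of all nodes in that group at or below the current node. This takes fewer than $2^s$ pivots. It reveals to the mechanism the path through the group and the elements of $A$ in it. Stop after group $J$. The nodes at which groups were entered are ancestors of the output, or the output itself, so the output determines the pivots. When a random node is output, query the pivots that it determines. ∎

### A.4 Proof of Lemma 5

Take $(\zeta_0,\dots,\zeta_M)$ from Lemma 1 and independent $\xi_1,\xi_2,\dots\sim\mathrm{Lap}(1/\gamma)$. For $i=kg+r$ with $1\le r\le g$, set

$$\eta_i=\Big\lfloor\Big(1-\frac rg\Big)\zeta_k+\frac rg\,\zeta_{k+1}+\sum_{j\le r}\xi_{kg+j}-\frac rg\sum_{j\le g}\xi_{kg+j}\Big\rfloor.$$

Adding $\pm1$ to $\xi_i$ and to all of $\zeta_{k+1},\zeta_{k+2},\dots$ adds exactly $\pm\mathbf 1_{\ge i}$ to $\eta$. This changes the density of $(\zeta,\xi)$ by a factor of at most $e^{2\gamma}$.

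The formula at $r=g$ agrees with the formula for $k+1$ at $r=0$. Hence, taking norms over the coordinates used,

$$|\eta_{i+1}-\eta_i|\le1+2\|\zeta\|_\infty/g+2\|\xi\|_\infty,\qquad|\eta_i|\le1+\|\zeta\|_\infty+2g\|\xi\|_\infty.$$

Lemma 1 and a union bound over the $\xi_j$ finish the proof. ∎

### A.5 Proof of Theorem 6

The view is a function of the published nodes. With its parameters fixed, the functionality is defined on datasets of any size. We first compare $X$ with the dataset $X^+$ obtained by inserting a record $x$ at sorted position $p$.

Fix $\eta$, and let $k$ be the first index with $c_k+\eta_k\ge p$. Put $\eta^+=\eta+\mathbf 1_{\ge k+1}$, or $\eta^+=\eta$ if there is no such index. The map $\eta\mapsto\eta^+$ is a bijection, because $k$ is determined by coordinates that do not change.

We compare the blocks of $(X,\eta)$ and $(X^+,\eta^+)$. They coincide if $k$ does not exist. Otherwise let $k'>k$ be the first later index with $c_{k'}+\eta_{k'}\ge b_k$, or $K+1$ if there is none. Then $b_i^+=b_i$ for $i<k'$, and $b_i^+=b_i+1$ for $i\ge k'$. Consequently:

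* block $k$ gains $x$ and loses $x_{b_k}$;
* block $k'$, if it exists, gains $x_{b_k}$;
* every other block is unchanged, and those between $k$ and $k'$ are empty.

So at most two slices change, each by at most one substitution. By Theorem 4, the two conditional output distributions are $(2\gamma,\delta/4)$-close in both directions. The probabilities of $\eta$ and $\eta^+$ differ by a factor of at most $e^{2\gamma}$. Summing over the bijection shows that the outputs on $X$ and $X^+$ are $(4\gamma,\delta/4)$-close in both directions.

A substitution is a deletion followed by an insertion. This gives parameters $8\gamma=\varepsilon$ and $(1+e^{4\gamma})\delta/4\le\delta$. ∎

### A.6 Proof of Theorem 7

The bounds of Lemma 5 hold and all searches succeed, except with probability $\beta_0/2+32m^2/n^4\le\beta_0$. In that case consecutive values $c_i+\eta_i$ increase by at least $h$. So $b_i=c_i+\eta_i$, and $Z_i$ consists of the ranks $(b_i-h,b_i]$.

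Fix a target $r$. The cuts $b_i$ placed for it run from at most $r-6h$ to at least $r+6h$, in steps of at most $3h$. One of them lies in $(r-\alpha-3h,r-\alpha]$ and another in $[r+\alpha+h,r+\alpha+4h)$. Their slices contribute points $y,y'\in Y$ with

$$x_{r-\alpha-4h}\le y\le x_{r-\alpha},\qquad x_{r+\alpha+1}\le y'\le x_{r+\alpha+4h+1}.$$

The map $\pi$ is monotone and fixes $Y$, so $[\pi(x_{r-\alpha}),\pi(x_{r+\alpha+1})]\subseteq[y,y']$. ∎

### A.7 Proofs of Theorem 8 and Corollary 9

If $\alpha\ge\rho$, the trivial mechanism proves Theorem 8. Otherwise $\Lambda/\varepsilon=O(\alpha)$ by Lemma 2. Run $\mathcal F_{\rm Fence}$ with $\beta_0=1/n$ and the smallest admissible $h$, and apply the central mechanism to $\pi(X)$. For fixed $Y$, rounding preserves neighbors, so the composition is $(2\varepsilon,2\delta)$-DP. Since $\kappa=O(\Lambda/\varepsilon)$, Theorem 7 gives error $O(\alpha+(\log T)/\varepsilon)$.

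The public version uses at most $2KL2^s$ pivots, where $K=O(m\log2m)$. If $\delta<1/|D|$, take $s=1$. Then $\log T=O(\Lambda)$, which proves both parts.

Now let $\delta\ge1/|D|$. For (a), take the largest $s\le L+1$ with $2KL2^s\le Q$. For large enough $C$ we have $s\ge1$. There are two cases.

* If $s=L+1$ or $s\ge\frac12\log Q$, then $\log T=O(\lambda(\log Q))$.
* Otherwise $\log Q=O(\log(mL))$, so $L/\log Q=\Omega(\sqrt L/\log2m)$. Then $\log T\le\log(L+1)=O(\lambda(\log Q)+\Lambda)$.

Taking the better of this mechanism and the trivial one proves (a). For (b), take $s=L+1$, so that $T=1$, and run each search with $L$ secret pivots.

For Corollary 9, take $s=1$, $\beta_0=\beta/2$, and the smallest admissible $h\ge w$. Then $K\le10m$ and $|Y|\le32m$. Let $\alpha=O(\log(2m)\log(m/\beta)/\varepsilon)$ be the bound of Lemma 1 for length $32m$, cost $\varepsilon/2$ and failure probability $\beta/2$. Publish the ranks of the sorted elements of $Y$ with this noise added. A substitution changes the rank vector by at most two shifts, so this step is $\varepsilon$-DP.

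For each target $r$, output the smallest $y\in Y$ whose noisy rank is at least $r$, or $2^L-1$ if there is none. When the noise is at most $\alpha$, this estimate has error at most $\alpha$ on $\pi(X)$. Theorems 4 and 7 give the stated bound. ∎

## B Lower Bound Proofs

We may assume $\alpha<\rho$. Lemma 2 then gives a $(Q,S)$-mechanism for interior points of $u=2\alpha+2\le n$ records. It also gives $\alpha=\Omega(1/\varepsilon)$, so we may assume that the relevant value of $\lambda$ exceeds any fixed constant. We treat the output as one last public pivot.

### B.1 From Pivots to Alarms

Fix an integer $B\ge10\log Q$, and let $T=\lfloor L/B\rfloor$ and $\omega=Q^{-3}$. Draw $\sigma\in\{0,1\}^L$ uniformly. A record of *level* $a\in\{0,\dots,T\}$ consists of the first $aB$ bits of $\sigma$ followed by zeros. A record of level $\infty$ equals $\sigma$. An input is specified by a list $A$ of $u$ levels. Probabilities are over $\sigma$ and the mechanism's coins.

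The *reach* of a pivot is the first position at which it differs from $\sigma$, or $L+1$ if there is none. During a run, let $R$ be the largest reach so far and $R_{\rm pub}$ the largest reach of a public pivot. Both start at 0.

Define a *frontier* $F$, initially $B$. A secret pivot adds 3 to $F$, and a public pivot replaces $F$ by $\max\{F,R_{\rm pub}+B\}$. For $j\in[T]$, say that $j$ is *crossed* at the first pivot that makes $F>jB$. Set $e_j=0$ if $j$ is crossed and $R_{\rm pub}>(j-2)B$ immediately after that pivot. Otherwise set $e_j=1$.

**Lemma 12.** *The alarm $e=(e_1,\dots,e_T)$ has the following properties.*

1. *It is $(\varepsilon,\delta)$-DP as a function of $A$.*
2. *If $A$ and $A'$ agree after all levels are capped at $j$, then the two distributions of $(e_1,\dots,e_j)$ are within total variation distance $\omega$.*
3. *In every run, at most $3S/B$ crossed indices have $e_j=1$. If all levels are $\infty$, then with probability at least $2/3$ every index is crossed.*
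4. *If all levels are at most $j-3$, then $\Pr[e_j=1]\ge1-\omega$.*

*Proof.* (1) The alarm is a function of the view and $\sigma$. For fixed $\sigma$, neighboring lists give neighboring datasets.

(2) A pivot of reach $\ell$ compares with each record of level $a\ge\ell/B$ exactly as it compares with $\sigma$. The other records are determined by the first $\ell$ bits of $\sigma$. So the run up to any time depends only on the coins and the first $R$ bits of $\sigma$, and the remaining bits are still uniform.

Given the past, the next pivot therefore increases $R$ by an amount $W$ with $\Pr[W\ge i]\le2^{-(i-1)}$. Hence $\mathbb E[(4/3)^W]\le2<(4/3)^3$. Let $W_1,W_2,\dots$ be the increases caused by the successive secret pivots. For each starting index $i$, the sequence $(4/3)^{W_{i+1}+\dots+W_{i+t}-3t}$ is a nonnegative supermartingale in $t$. By the maximal inequality and a union bound, except with probability $Q(3/4)^B\le\omega$,

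$$W_{i+1}+\dots+W_{i+t}<3t+B\quad\text{for all }i,t.\tag{2}$$

Under (2), $R\le F$ at all times. Indeed, $R\le F-B$ holds at the start and whenever a public pivot increases $R$. After the last such moment, $t$ secret pivots add less than $3t+B$ to $R$ and at least $3t$ to $F$.

Now run the mechanism on $A$ and $A'$ with the same $\sigma$ and coins, and suppose (2) holds for $A$. Every pivot before the crossing of $j$ has reach at most $jB$, so it receives the same answer in both runs. The runs thus agree up to and including the choice of the crossing pivot, or entirely if $j$ is never crossed. This determines $e_1,\dots,e_j$.

(3) Suppose $j$ is crossed and $e_j=1$. Then $j\ge2$, and up to the crossing no public pivot has raised $F$ above $(j-1)B$. So secret pivots moved $F$ across the whole interval $((j-1)B,jB]$. They move it by at most $3S$ in total. If all levels are $\infty$, a correct output equals $\sigma$, which makes $F>TB$.

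(4) The run is independent of bits $(j-3)B+1,\dots,(j-2)B$ of $\sigma$. For $e_j=0$, some pivot must match all of them. This has probability at most $(Q+1)2^{-B}\le\omega$. ∎

Let $k=\lfloor1/\varepsilon\rfloor$. A *move to $\mu$* changes $k$ levels from $\infty$ to $\mu$, or all remaining ones if there are fewer. It leaves the levels capped at $\mu$ unchanged, so Lemma 12(2) applies with $j=\mu$. Write $\mathbb E'$ for expectation after a move. By group privacy, every function $f$ of the alarm with values in $[0,1]$ satisfies

$$\mathbb E'f\le3\,\mathbb Ef+\delta_1,\qquad\delta_1=3k\delta.\tag{3}$$

At most $\lceil u/k\rceil$ moves are possible, and $\lceil u/k\rceil\delta_1\le6n\delta\le0.006$.

### B.2 Proof of Theorem 10(a)

Take $B=\lceil10\log Q\rceil+3S$. By Lemma 12(3), $e_j=1$ exactly when $j$ is not crossed. Let $J$ be the first such index, or $\infty$ if there is none.

Put $N=\lceil u/k\rceil$ and suppose that $3\cdot12^N\le T$. Following [7], we construct lists $A_i$ and nested intervals $I_i=(\mu_i,\mu_i+3\cdot12^{N-i}]$. Write

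$$p_i=\Pr_{A_i}[J\in I_i],\qquad q_i=\Pr_{A_i}[J\le\mu_i].$$

Start with all levels $\infty$ and $\mu_0=0$, so that $p_0\le1/3$ and $q_0=0$. Given $A_i$, split $I_i$ into 12 equal parts and let $I_{i+1}$ be the part least likely to contain $J$. Obtain $A_{i+1}$ by a move to $\mu_{i+1}$. By (3) and Lemma 12(2),

$$p_{i+1}\le p_i/4+\delta_1,\qquad q_{i+1}\le q_i+p_i+\omega.$$

Since $N\le L\le Q$ and $Q\ge10$, we have $N\omega\le0.01$. Therefore

$$q_N+p_N\le\sum_{i=0}^Np_i+N\omega\le\tfrac43\big(\tfrac13+N\delta_1\big)+N\omega<\tfrac12.$$

But all levels of $A_N$ are at most $\mu_N$, so $J\le\mu_N+3$ with probability at least $1-\omega$, by Lemma 12(4). This is a contradiction. Hence $\lceil u/k\rceil>\log_{12}(T/3)$, which gives $\alpha=\Omega(\lambda(S+\log Q)/\varepsilon)$. ∎

### B.3 Proof of Theorem 10(b)

Take $B=\lceil10\log Q\rceil$. The alarm may now switch on and off many times, so we track its density. Let $N$ be the largest integer with $20\cdot2^N\le T$, and let $\theta=1/(20\sqrt N)$. Suppose that $u/k\le\sqrt N/80$.

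We build a random sequence $(A_i,I_i)$, starting with all levels $\infty$ and $I_0=(0,20\cdot2^N]$. At each step, $I_{i+1}$ is a uniformly random half of $I_i$. If it is the right half, then with probability $\theta$ we also make a move to the midpoint of $I_i$, provided some level is still $\infty$. Let $z_i$ be the fraction of indices $j\in I_i$ with $e_j=0$ in a run on $A_i$, and let $\Psi_i=\mathbb E[z_i^2]$.

**Initial value.** Since $B|I_0|\ge L/4$, Lemma 12(3) gives $\mathbb Ez_0\ge\frac23(1-12S/L)\ge0.6$. Hence $\Psi_0\ge0.36$.

**One step.** Condition on $(A_i,I_i)$. Let $z_\ell,z_r$ be the fractions of zeros in the two halves of $I_i$, and let $\Delta=|z_\ell-z_r|$. Then

$$\tfrac12(z_\ell^2+z_r^2)=z_i^2+\Delta^2/4,\qquad|z_\ell^2-z_r^2|\le2\Delta.$$

A move to the midpoint changes the distribution of $z_\ell$ by at most $\omega$, by Lemma 12(2). Applying (3) to $\Delta$, we obtain

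$$\mathbb E'z_r^2\ \ge\ \mathbb E'z_\ell^2-2\,\mathbb E'\Delta\ \ge\ \mathbb Ez_\ell^2-\omega-6\,\mathbb E\Delta-2\delta_1\ \ge\ \mathbb Ez_r^2-8\,\mathbb E\Delta-\omega-2\delta_1.$$

A move occurs with probability at most $\theta/2$. The conditional expected change of the potential is therefore at least

$$\mathbb E\big[\Delta^2/4-4\theta\Delta\big]-\Pr[\text{move}]\,(\omega+2\delta_1)\ \ge\ -16\theta^2-\Pr[\text{move}]\,(\omega+2\delta_1).$$

There are at most $\min\{N,\lceil u/k\rceil\}$ moves. Summing over the $N$ steps gives

$$\Psi_N\ge0.36-0.04-0.01-0.012>0.29.$$

**Final value.** The number of attempted moves is binomial with mean $\sqrt N/40$, which is at least $2u/k$. By Chebyshev's inequality, some level of $A_N$ is still $\infty$ with probability at most $160/\sqrt N$. This is at most $0.1$ for large $N$.

Otherwise, write $I_N=(\mu,\mu+20]$. All levels are at most $\mu$, so Lemma 12(4) applies to the last 18 indices of $I_N$. Altogether,

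$$\Psi_N\le\mathbb Ez_N\le0.1+0.1+\omega<0.29,$$

a contradiction. Hence $u>k\sqrt N/80$, which gives $\alpha=\Omega(\sqrt{\lambda(\log Q)}/\varepsilon)$. ∎
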